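\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\tpl}[1]{\mathbf{#1}}
\newcommand{\isa}{\sqsubseteq}
\newcommand{\core}{\ensuremath{\textit{DL-Lite}_{\textit{core}}}}
\newcommand{\dlr}{\ensuremath{\textit{DL-Lite}_{\mathcal R}}}
\newcommand{\balg}{\ensuremath{\mathrm{BALG}^1_\varepsilon}}
\newcommand{\fin}{\mathrm{fin}}
\newcommand{\tr}{\mathsf{tree}}
\newcommand{\ex}{\mathsf{exp}}
\newcommand{\pays}{\mathsf{pays}}
\newcommand{\col}{\mathsf{col}}
\newcommand{\Ann}{\mathit{Ann}}
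\newcommand{\Bob}{\mathit{Bob}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Constant-Factor Approximation of\\ Bag Certain Answers under Linear Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In ontology-based data access under bag semantics, the certain multiplicity of an answer is its least multiplicity in a model. Computing it is coNP-hard in data complexity already for \core, and the known rewritings apply to rooted queries. We show that it can be approximated in polynomial time within a constant factor, for every fixed conjunctive query and every fixed TBox consisting of denials and linear existential rules with single-atom heads. This covers all of \dlr{} and inclusion dependencies of any arity. The factor depends only on the query and the TBox, and the estimate never exceeds the true value. If only finite models are admitted, or the TBox is in \core, then a bag algebra query over the data computes the estimate whenever the true value is finite. Unless $\mathrm P=\mathrm{NP}$, no single factor works for all queries, and constant-factor approximation fails both for set-based counting and for rules with two head atoms.
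\end{abstract}

\section{Introduction}

In ontology-based data access (OBDA), users query data sources through the vocabulary of an ontology, and the system rewrites each query into one that a database engine can evaluate~\cite{Poggi08}. Under set semantics this is possible for every conjunctive query (CQ) and every TBox in \dlr~\cite{Calvanese07}. Databases keep duplicates, however, and aggregate queries depend on them. For this reason Nikolaou et al.~\cite{Nikolaou17} gave OBDA a bag semantics. In their semantics an inclusion is an inequality between multiplicities, and the \emph{certain multiplicity} of an answer is the least multiplicity that it has in a model.

\begin{example}\label{ex:pay}
The inclusion $\exists\pays^-\isa\exists\pays$ says that everybody makes at least as many payments as they receive. Suppose that the data contains $\pays(\Ann,\Bob)$ three times, and consider the query $q_{\mathit{ex}}=\exists x,y.\,\pays(x,y)$, which counts payments. Its certain multiplicity is $6$: Bob has to make three payments, and he may make them to Ann. The canonical model, which invents a new recipient for each missing payment, contains infinitely many.
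\end{example}

Nikolaou et al.\ proved that rooted CQs over \core{} can be rewritten to the bag algebra \balg. They also proved coNP-hardness in data complexity if the query need not be rooted, or if the TBox may contain role inclusions. Later work treated mappings and functional roles, again with rewritings for rooted queries~\cite{Nikolaou19,Cima19}. Counting under set semantics is coNP-hard as well~\cite{Kostylev15,Calvanese20,Bienvenu20}. Thus neither semantics offers the guarantee on which classical OBDA rests, namely an efficient method that applies to every query and every TBox.

The goal of this paper is to show that bag semantics recovers this guarantee up to a constant factor. We work with \emph{linear TBoxes}, which consist of denials and existential rules with one body atom and one head atom, over predicates of any arity. All complexity statements are for a fixed TBox and a fixed query. Our contributions are as follows.

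\begin{enumerate}
\item For every linear TBox and every CQ, we give a polynomial-time algorithm that decides whether the certain multiplicity is finite. If it is, the algorithm returns a number $L$ such that the multiplicity lies between $L$ and $cL$, where $c$ is computable from the TBox and the query (Theorem~\ref{thm:main}). The result holds over unrestricted models, as in~\cite{Nikolaou17}, and also over finite models.

\item Over finite models, and for \core{} also over unrestricted ones, $L$ is computed by a \balg-query and finiteness is first-order definable (Theorem~\ref{thm:rewrite}). For \dlr{} over unrestricted models, finiteness can be P-complete (Theorem~\ref{thm:phard}).

\item Over unrestricted models and for linear TBoxes, one can decide exactly whether the certain multiplicity is at most $k$ in time $2^{O(k\log k)}$ times a polynomial in the data (Theorem~\ref{thm:fpt}).

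\item Unless $\mathrm P=\mathrm{NP}$, the factor must depend on the query, and the first result fails if conjunctions are allowed in rule heads or in rule bodies. It also fails for set-based counting, where a fixed CQ over a fixed \core{} TBox computes the chromatic number of a graph (Theorem~\ref{thm:hard}).
\end{enumerate}

The first result rests on Theorem~\ref{thm:count}. Roughly, it says that if one fact forces a query to have a match, then $m$ such facts force $m$ matches, even when the first match is forced only by a finiteness assumption. We derive it from the Herwig--Lascar theorem on extending partial automorphisms. Our constants may be very large, and we do not try to optimise them. The appendix contains all proofs.

\section{Preliminaries}

\noindent\textbf{Instances } We use a finite signature of predicates of any arity, and an infinite supply of \emph{elements} that includes the individuals. A \emph{fact} is an atom over elements. An \emph{instance} $\I$ gives each fact $f$ a multiplicity $\I(f)\in\{0,1,\dots,\infty\}$, which is non-zero for countably many facts. An \emph{occurrence} of $f$ is a pair $(f,i)$ where $i$ is an integer with $1\le i\le\I(f)$. An instance is \emph{finite} if it has finitely many occurrences. A \emph{bag ABox} is a finite instance over individuals; its multiplicities may be written in binary. The \emph{arithmetic union} $\uplus$ adds multiplicities, and we put $0\cdot\infty=0$.

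\smallskip
\noindent\textbf{Queries } A CQ $q(\tpl x)$ is an existentially quantified non-empty conjunction of atoms, possibly repeated, in which all answer variables $\tpl x$ occur. The elements that it mentions are its \emph{constants}. We omit equality atoms, which can be removed by substitution. A \emph{match} of a Boolean CQ $p$ in $\I$ is a valuation of its variables together with a choice, for each atom, of an occurrence of its image. The match \emph{uses} these occurrences. We write $p^\I$ for the number of matches and say that $p$ \emph{holds} if $p^\I\ge1$. We put $q^\I(\tpl a)=q(\tpl a)^\I$. This is the usual sum of products of multiplicities.

\smallskip
\noindent\textbf{Bag Algebra } \emph{\balg-queries} are built from atoms by join $\wedge$, conjunction with an equality, projection $\exists$, max union $\vee$, arithmetic union, and difference $\setminus$ \cite{Grumbach96,Nikolaou17}. Join multiplies multiplicities, projection sums them, max union takes the larger one, and difference is truncated at zero. These queries can be evaluated in logarithmic space when multiplicities are written in unary.

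\section{Linear Rules with Bag Semantics}

In this section we extend the semantics of~\cite{Nikolaou17} to arbitrary arities, and determine how good an approximation one can hope for.

\begin{definition}
A \emph{rule} is a constant-free expression $\beta(\tpl x,\tpl y)\to\exists\tpl z.\,\eta(\tpl x,\tpl z)$, where the \emph{frontier} $\tpl x$ lists the variables shared by the conjunctions of atoms $\beta$ and $\eta$. An instance $\I$ \emph{satisfies} it if $(\exists\tpl y.\,\beta)^\I(\tpl a)\le(\exists\tpl z.\,\eta)^\I(\tpl a)$ for all $\tpl a$. The rule is \emph{linear} if $\beta$ and $\eta$ are single atoms. A \emph{denial} is a constant-free Boolean CQ, and is satisfied if it has no match. A \emph{linear TBox} is a finite set of linear rules and denials.
\end{definition}

Inclusions of \dlr{} are linear rules, and disjointness axioms are denials. The fragment \core{} has neither inclusions nor disjointness axioms between roles.

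\begin{definition}
A \emph{model} of an ontology $\K=\langle\T,\A\rangle$ is an instance $\I$ that satisfies $\T$ and has $\I(f)\ge\A(f)$ for all $f$. The \emph{certain multiplicity} $q^\K(\tpl a)$ is the minimum of $q^\I(\tpl a)$ over all models, and $q^\K_\fin(\tpl a)$ is the minimum over all finite models. An empty minimum is $\infty$.
\end{definition}

For \dlr, the value $q^\K(\tpl a)$ is the bag certain answer of~\cite{Nikolaou17}. Countability makes no difference, because every model contains a countable one, obtained by closing the ABox under choices of witnesses for the rules.

We say that such a value can be \emph{approximated within $c$} if a polynomial-time algorithm, given $\A$ and $\tpl a$, recognises whether it is infinite and otherwise returns an $L$ such that the value lies between $L$ and $cL$. Consider the TBox and query from the coNP-hardness proof in~\cite{Nikolaou17}, which adapts a reduction of~\cite{Kostylev15}:
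\begin{align*}
\T_c&=\{\mathsf{Vertex}\isa\exists\col,\ \ \exists\col^-\isa\mathsf{Colour}\},\\
q_c&=\exists x,y,z,w.\ \mathsf{Edge}(x,y)\wedge\col(x,z)\wedge\col(y,z)\wedge\mathsf{Colour}(w).
\end{align*}

\begin{theorem}\label{thm:hard}
Assume $\mathrm P\ne\mathrm{NP}$.
\begin{enumerate}
\item For some $\delta>0$, the certain multiplicity of $q_c$ over $\T_c$ cannot be approximated within $1+\delta$. For every $c$, some CQ cannot be approximated within $c$ over $\T_c$.
\item For every $\epsilon>0$, the least number of matches of $q_c$ in a set model of $\langle\T_c,\A\rangle$ cannot be approximated within $N^{1-\epsilon}$, where $N$ is the number of individuals in $\A$. The same holds for the certain multiplicity of $q_c$ over the single rule $\mathsf{Vertex}(x)\to\exists z.\,\col(x,z)\wedge\mathsf{Colour}(z)$.
\item There is a fixed set of rules with single-atom heads over which an atomic query cannot be approximated within any polynomial in the size of the ABox.
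\end{enumerate}
\end{theorem}

\section{Nearly Universal Models}\label{sec:models}

An ontology need not have a model that minimises all CQs at once~\cite{Nikolaou17}, and Example~\ref{ex:pay} shows that the canonical model can be infinitely far from the minimum. We construct a model that minimises a given CQ up to a constant factor. Since linear rules are preserved by arithmetic union, we can build it from a separate model for each occurrence in the ABox.

Fix a linear TBox $\T$ with set of rules $\Sigma$, a CQ $q$, and a bound $n$ on the number of atoms in $q$ and in each denial. We assume that one denial is a nullary atom $\bot$ whose predicate is used nowhere else, which does not affect certain multiplicities. For a fact $f$, let $P_f$ be the set of Boolean CQs with at most $n$ atoms whose constants occur in $f$. It is finite, as we identify CQs up to renaming of variables.

\begin{definition}
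Let $X\subseteq P_f$. An \emph{$(f,X)$-witness} is an instance $\J$ that satisfies $\Sigma$ and has $\J(f)\ge1$ and $r^\J<\infty$ for all $r\in X$. The pair $(f,X)$ \emph{forces} $p\in P_f$ if $p$ holds in every $(f,X)$-witness.
\end{definition}

A pair forces $\bot$ exactly when it has no witness. Forcing by $(f,\emptyset)$ is classical entailment. At the other extreme, the $(f,P_f)$-witnesses are the finite models of $\Sigma$ that contain $f$.

\begin{example}\label{ex:force}
Let $f=\pays(\Ann,\Bob)$ and $p=\exists z.\,\pays(z,\Ann)$, with the TBox of Example~\ref{ex:pay}. Then $(f,\emptyset)$ does not force $p$, but $(f,\{q_{\mathit{ex}}\})$ does. Indeed, if there are finitely many payments, then everybody must receive exactly as many as they make.
\end{example}

\begin{proposition}\label{prop:generic}
Forcing is decidable. If $(f,X)$ does not force $\bot$, then it has a \emph{generic} witness $\G$, in which the CQs of $P_f$ that hold are exactly the forced ones. Moreover, $\G$ can be chosen with a computable upper bound on $r^\G$ for $r\in X$.
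\end{proposition}

Forcing asks only for one match. The next theorem shows that it is additive: no model can save matches by sharing them between occurrences of facts of the same form.

\begin{theorem}\label{thm:count}
Let $(f,X)$ force $p$, and let $\I$ satisfy $\Sigma$. Let $h_1,\dots,h_s$ be injective renamings of the elements of $f$ that fix the constants of $p$. Suppose that the facts $h_i(f)$ are distinct, and that $h_i(r)^\I<\infty$ for all $i$ and all $r\in X$. Then
\[
p^\I\ \ge\ \sum\nolimits_{i=1}^s\I(h_i(f)).
\]
\end{theorem}

Now fix an ABox $\A$, and substitute the candidate answer into $q$, so that $q$ is Boolean. Let $r$ be $q$ or a denial, and let $\lambda$ map some variables of $r$ to individuals of $\A$. After applying $\lambda$, link two atoms if they share a variable. The connected components are the \emph{pieces} of $r\lambda$. In particular, each copy of a variable-free atom is a piece. The construction has three steps.

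\smallskip
\noindent\emph{Step 1.} We compute a set $X$ of CQs that have finitely many matches whenever $q$ does. Given $X$, put $X_f=X\cap P_f$, and let $H$ be the set of CQs forced by $(f,X_f)$ for some fact $f$ of $\A$. Start with $X=\emptyset$ for unrestricted models, and with $X=\bigcup_fP_f$ for finite models. As long as this changes $X$, choose a $\lambda$ such that all pieces of $q\lambda$ are in $H$, add them to $X$, and update $H$. The step \emph{fails} if in the end all pieces of $r\lambda$ are in $H$, for some denial $r$ and some $\lambda$.

\smallskip
\noindent\emph{Step 2.} For a CQ $p$, consider the facts $f$ of $\A$ such that $(f,X_f)$ forces $p$. Two of them, $f$ and $f'$, are in the same \emph{$p$-class} if an injective renaming that fixes the constants of $p$ takes $(f,X_f)$ to $(f',X_{f'})$. Let $w(p)$ be the largest total multiplicity in $\A$ of a $p$-class, or $0$ if there is none. With $W$ ranging over the sets of variables of $q$, put
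\begin{equation}\label{eq:L}
L\ =\ \max_{W}\ \sum_{\lambda\text{ with domain }W}\ \ \prod_{p\text{ piece of }q\lambda}w(p).
\end{equation}

\noindent\emph{Step 3.} If Step 1 does not fail, choose a generic $(f,X_f)$-witness $\G_f$ for each fact $f$ of $\A$. Let $\M$ be the arithmetic union of $\A(f)$ copies of each $\G_f$, where in each copy the elements outside $f$ are fresh.

\begin{lemma}\label{lem:sandwich}
If Step 1 fails, then $q^\K=\infty$. Otherwise $\M$ is a model of $\K$ and $L\le q^\K\le q^\M\le cL$, where $c$ is computable from $\T$, the signature and $n$. In the version for finite models, $\M$ is finite and the same holds for $q^\K_\fin$.
\end{lemma}

Only Steps 1 and 2 are needed to compute $L$, and we obtain our main result.

\begin{theorem}\label{thm:main}
For every linear TBox $\T$ and every CQ $q(\tpl x)$ there is a constant $c$ such that both $q^{\langle\T,\A\rangle}(\tpl a)$ and $q^{\langle\T,\A\rangle}_\fin(\tpl a)$ can be approximated within $c$. The constant and the algorithms can be computed from $\T$ and $q$.
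\end{theorem}

\begin{example}
In Example~\ref{ex:pay}, the choice $W=\{x\}$ gives the pieces $\exists y.\,\pays(\Ann,y)$ and $\exists y.\,\pays(\Bob,y)$, one for each $\lambda$. Both have weight $3$. Hence $L=6$, and the estimate is exact.
\end{example}

\section{Approximate Rewritability of Arbitrary Queries}

Expression~\eqref{eq:L} consists of max unions, projections and joins, so the only recursion is in Step 1. In two cases it can be avoided.

\begin{theorem}\label{thm:rewrite}
From a linear TBox $\T$ and a CQ $q(\tpl x)$ one can compute a constant $c$, a first-order formula $\psi(\tpl x)$ and a \balg-query $\bar q(\tpl x)$ with the following properties for all $\K=\langle\T,\A\rangle$ and $\tpl a$. The value $q^\K_\fin(\tpl a)$ is finite if and only if the set of facts of $\A$ satisfies $\psi(\tpl a)$, and in this case
\[
\bar q^{\,\A}(\tpl a)\ \le\ q^\K_\fin(\tpl a)\ \le\ c\cdot\bar q^{\,\A}(\tpl a).
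\]
If $\T$ is in \core, then such $c$, $\psi$ and $\bar q$ can also be computed for $q^\K$.
\end{theorem}

With role inclusions and infinite multiplicities, on the other hand, finiteness can propagate along the data.

\begin{theorem}\label{thm:phard}
There are a \dlr{} TBox $\T$ and a Boolean CQ $q$ for which deciding whether $q^{\langle\T,\A\rangle}$ is finite is P-complete.
\end{theorem}

We end this section with exact answers. By the next theorem, they are hard to compute only when they are large. Set-based counting behaves differently: the proof of Theorem~\ref{thm:hard}(2) shows that its analogous problem is NP-hard for $k=3$.

\begin{theorem}\label{thm:fpt}
For a fixed linear TBox $\T$ and a fixed CQ $q(\tpl x)$, one can decide whether $q^{\langle\T,\A\rangle}(\tpl a)\le k$, for an integer $k$, in time $2^{O(k\log k)}\cdot|\A|^{O(1)}$.
\end{theorem}

Theorem~\ref{thm:main} recognises infinite values, so certain multiplicities $q^\K(\tpl a)$ are computable for all linear TBoxes.

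\section{Related work}

The closest work is that of Nikolaou et al.~\cite{Nikolaou17,Nikolaou19} and Cima et al.~\cite{Cima19}. Their rewritings are exact and restrict the query, whereas ours are approximate and do not. From~\cite{Nikolaou17} we take the idea of numbering the occurrences of a fact. We also take the splitting of a query according to the variables sent to individuals, which that paper adapts from~\cite{Kikot12}. Rules are read as bag containments in the work of Hernich and Kolaitis on data exchange~\cite{Hernich17}.

Counting over set models was introduced in~\cite{Kostylev15} and developed in~\cite{Calvanese20,Bienvenu20}. The interleaving construction of~\cite{Kostylev15,Bienvenu20} keeps the matches of a model and unravels the remainder, and our Lemma~\ref{lem:core} is a counterpart of it for bags. Console et al.~\cite{Console17} study bounds on certain multiplicities in databases with nulls, and Kolaitis et al.~\cite{Kolaitis24} study the approximability of consistent answers over bags. We know of no earlier constant-factor guarantee for arbitrary CQs over bag ontologies.

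Under set semantics, CQ entailment from inclusion dependencies is the same over finite and unrestricted models~\cite{Rosati11}. Example~\ref{ex:force} shows that this fails for bags. The counting argument behind it is familiar from~\cite{Cosmadakis90}, and implication between inclusion dependencies on annotated databases is axiomatised in~\cite{Hannula26}. Our proofs combine tools known from other settings: linear systems over types, as in~\cite{Pratt05}; extension of partial automorphisms~\cite{Herwig00}, which was used to build finite models in~\cite{Graedel99}; and multiplicativity of homomorphism counts~\cite{Lovasz67}, with the standard tensor power trick.

\section{Conclusion and Future Work}

We have shown that every fixed CQ over every fixed linear TBox has a polynomial-time constant-factor approximation under bag semantics, and have identified two general cases in which it is a bag algebra query. Unless $\mathrm P=\mathrm{NP}$, set-based counting has no such guarantee. It remains open how small the factor can be made for a given TBox and query, what the combined complexity is, and whether functional roles can be added.

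\appendix
\section{Appendix}

We prove the results in the order in which they were stated, introducing auxiliary lemmas where they are first needed.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
1. Take a cubic graph with $N$ vertices, and let $\mu$ be the least number of monochromatic edges in a 2-colouring. The ABox has $\mathsf{Vertex}(v)$ once for each vertex, and $\mathsf{Edge}(u,v)$ once for each edge, in one orientation. For new individuals $a,r,g$, it has $\mathsf{Edge}(a,a)$, $\col(a,r)$, $\mathsf{Colour}(r)$ and $\mathsf{Colour}(g)$ with multiplicities $12N$, $1$, $N+1$ and $N$. Adding an optimal colouring by $r$ and $g$ gives a model with $(12N+\mu)(2N+1)$ matches.

In an arbitrary model, let $e\le N$ be the number of vertices with no $\col$-edge to $r$ or $g$. Then $\mathsf{Colour}$ has at least $2N+1+e$ occurrences, and at least $\mu-3e$ edges join vertices with a common colour. So the number of matches is at least
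\[
(12N+\mu-3e)(2N+1+e)=(12N+\mu)(2N+1)+e(6N+\mu-3e-3).
\]
The last term is non-negative, and hence $q_c^\K=(12N+\mu)(2N+1)$.

An approximation within $1+\delta$ determines $\mu$ up to $14\delta N$, while the maximum cut has size $3N/2-\mu\ge3N/4$. Approximating this size in cubic graphs is NP-hard for some fixed factor greater than $1$~\cite{Alimonti00}, which gives the first claim. The conjunction of $t$ variable-disjoint copies of $q_c$ has certain multiplicity $(q_c^\K)^t$, which gives the second.

2. Take a non-empty loop-free graph with chromatic number $\chi$. Encode its vertices and edges as above, and add $\mathsf{Edge}(a,a)$ and $\col(a,r)$ once each. In both settings, a proper colouring with $\chi$ colours, one of which is $r$, gives a model with $\chi$ matches. Conversely, in any model choose for each vertex a $\col$-successor in $\mathsf{Colour}$. If this uses $s$ colours and leaves $m$ edges monochromatic, then there are at least $(1+m)s\ge s+m$ matches. Also $s+m\ge\chi$, since each monochromatic edge can be repaired with one new colour. So the minimum is $\chi$, which is NP-hard to approximate within $N^{1-\epsilon}$ for every $\epsilon>0$~\cite{Zuckerman07}.

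3. Add to $\T_c$ the rule whose body is that of $q_c$ and whose head is a nullary atom $V$, and the rule $V\wedge P(x)\wedge\mathsf{Next}(x,y)\to P(y)$. Add to the ABox of part~1 the facts $P(b_0)$ and $\mathsf{Next}(b_{i-1},b_i)$ for $1\le i\le N$. The certain multiplicity of $P(b_N)$ is the $N$-th power of the value in part~1. The $N$-th root of a polynomial in $N$ tends to $1$, so the claim follows from part~1.
\end{proof}

\noindent\textbf{Support maps and free trees } A linear rule $\rho$ \emph{applies} to an occurrence if its fact instantiates the body of $\rho$. A fact that instantiates the body or the head determines a \emph{frontier tuple}. Since instances are countable, $\I$ satisfies $\rho$ if and only if there is an injection $\sigma_\rho$ from the occurrences instantiating the body to those instantiating the head that preserves frontier tuples. For each model of $\Sigma$ we fix such \emph{support maps}.

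The \emph{free tree} $\tr(\gamma)$ of a fact $\gamma$ is an instance whose occurrences form a tree. The root is an occurrence of $\gamma$. Each node has one child for every rule that applies to it, namely the head of the rule with the same frontier tuple and with fresh elements for the existential variables. The child maps are support maps, so $\tr(\gamma)$ satisfies $\Sigma$. If $\rho$ applies to an occurrence $o$, then $\tr(o,\rho)$ is the free tree of the head of $\rho$, instantiated from $o$ in this way.

An \emph{extension} of a model $\I$ of $\Sigma$ adds, by arithmetic union, any number of trees of two kinds. A tree $\tr(o,\rho)$ is \emph{anchored} at $\sigma_\rho(o)$, and a tree $\tr(f)$ is anchored at a chosen occurrence of $f$ in $\I$. The fresh elements of each tree are private to it. Every extension \emph{retracts} to $\I$: if a tree has anchor $o'$, send its node reached by the rules $\rho_1,\dots,\rho_j$ to $\sigma_{\rho_j}\cdots\sigma_{\rho_1}(o')$. This induces a homomorphism that moves only fresh elements, so it takes matches to matches.

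A free tree is a chase, so a CQ holds in it exactly when it is classically entailed by the root and $\Sigma$. Classical entailment of CQs under linear rules is decidable~\cite{Cali12}. Up to renaming there are finitely many pairs of a fact $\gamma$ and a CQ in $P_\gamma$. We can therefore compute a number $D$ such that every CQ in $P_\gamma$ that holds in $\tr(\gamma)$ has a match at depth at most $D$. This has the following consequence for CQs with at most $n$ atoms.
\begin{itemize}
\item[$(*)$] The atoms that a match sends into one attached tree can be rematched at depth at most $D$ in that tree, without changing the rest of the match.
\end{itemize}
To see this, freeze the variables that are sent to elements of the root. The other variables of these atoms are sent to private elements, so they occur in no other atom.

\begin{lemma}\label{lem:core}
From $\Sigma$ and $n$ one can compute a number $d$ with the following property. Let $\I$ satisfy $\Sigma$, and let $X$ be a set of Boolean CQs with at most $n$ atoms each and $m<\infty$ matches in total. Then there is a set $Z$ of at most $dm$ occurrences of $\I$ such that, in every extension of $\I$ by trees anchored outside $Z$, all matches of CQs in $X$ use only occurrences in $Z$.
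\end{lemma}

\begin{proof}
Let $F$ be the set of at most $nm$ occurrences used by matches of $X$ in $\I$. Let $Z$ consist of the occurrences that some composition of at most $D$ support maps sends into $F$; in particular $F\subseteq Z$. Each composition is a partial injection, so $|Z|\le nm\sum_{j\le D}|\Sigma|^j$.

Suppose that a match in an extension uses a tree with anchor $o$. By $(*)$ we may assume that it uses a node of depth at most $D$ in this tree. Its retraction is a match in $\I$, and uses the image of $o$ under at most $D$ support maps. Hence $o\in Z$.
\end{proof}

A \emph{presentation} is a finite instance $Z$ with partial support maps, that is, partial injections as above. Its \emph{completion} $Z^+$ adds $\tr(o,\rho)$ whenever $\rho$ applies to $o$ and $\sigma_\rho(o)$ is undefined. The completion satisfies $\Sigma$. By $(*)$, we can decide whether a CQ has a match in $Z^+$ that uses a tree. A finite set of occurrences of a model becomes a presentation when we restrict the support maps to it.

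\medskip
\noindent\textbf{Removing rare matches } For a set $\F$ of relational structures, call a structure \emph{$\F$-free} if no member of $\F$ maps homomorphically to it. We use the following result.

\begin{theorem}[{Herwig and Lascar~\cite[Theorem 3.2]{Herwig00}}]\label{thm:hl}
Let $\F$ be a finite set of finite structures over a finite relational signature. Let $\U$ be an $\F$-free structure, $\U_0$ a finite induced substructure, and $g_1,\dots,g_m$ partial automorphisms of $\U_0$ that extend to automorphisms of $\U$. Then $\U_0$ has a finite $\F$-free extension $\N$ such that all $g_i$ extend to automorphisms of $\N$.
\end{theorem}

A \emph{removal problem} consists of a finite set $\Sigma$ of linear rules, a finite set $E$ of elements, a finite set $X$ of Boolean CQs with constants in $E$, a CQ $p\in X$, and an atom $\alpha$ whose existential closure is in $X$. A \emph{seed} is an occurrence of a fact obtained from $\alpha$ by replacing its variables with distinct elements outside $E$. A \emph{solution} is a model of $\Sigma$ that has a seed, finitely many matches of $X$, and no match of $p$.

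\begin{lemma}\label{lem:removal}
For each removal problem there is a number $c_0$ such that a solution exists whenever some model $\I$ of $\Sigma$ has finitely many matches of $X$ and more than $c_0\,p^\I$ seeds. Solvability is decidable. For a solvable problem, one can compute an upper bound on the number of matches of $X$ in some solution.
\end{lemma}

\begin{proof}
In this proof, $n$ bounds the number of atoms of the CQs in $X$. We extract from $\I$ a small graph that describes how to build a model without $p$, unravel it into a tree, and fold the tree so that $X$ has finitely many matches again.

\smallskip
\emph{Part 1: a small balanced set.} Take $Z$ from Lemma~\ref{lem:core}. It contains all seeds. For $o\in Z$ and a rule $\rho$ that applies to $o$, call $(o,\rho)$ \emph{closed} if $\sigma_\rho(o)\in Z$, and \emph{open} otherwise. Call an occurrence \emph{bad} if a match of $p$ uses it. There are at most $n\,p^\I$ bad occurrences.

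Introduce a \emph{marked} copy $R^\circ$ of each predicate $R$. Let $\B$ be the set consisting of the facts of the occurrences in $Z$ that are not bad, the facts of the trees $\tr(o,\rho)$ for all open pairs, and the marked copies of these tree facts. Let $Y$ consist of $p$ and all CQs obtained by marking one atom of a CQ in $X$. No CQ in $Y$ holds in $\B$. Indeed, by Lemma~\ref{lem:core} no match of $X$ uses these trees, and a match of $p$ within $\I$ uses bad occurrences.

The \emph{type} of a tuple $\tpl b$ records the equalities among its entries and the elements of $E$. It also records the CQs $r(\tpl x)$ with at most $n$ atoms, marked or not, and constants in $E$, such that $r(\tpl b)$ holds in $\B$; here $r$ need not mention all of $\tpl x$. The type of an occurrence $o\in Z$ of $R(\tpl b)$ consists of $R$, the type of $\tpl b$, and the set of rules $\rho$ with $(o,\rho)$ open. Call $V\subseteq Z$ \emph{balanced} if, for every rule $\rho$ and tuple type $\pi$,
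\begin{multline*}
|\{v\in V:(v,\rho)\text{ is closed, with frontier tuple of type }\pi\}|\\
\le|\{v\in V:v\text{ instantiates the head of }\rho\text{ with frontier tuple of type }\pi\}|.
\end{multline*}
The support maps show that $Z$ is balanced.

Balance is a homogeneous system of linear inequalities in the numbers of occurrences of each type. Its coefficients are in $\{-1,0,1\}$, and its size has a computable bound independent of $\I$. The non-negative integer solutions of such a system are the sums of finitely many generators, whose size is computably bounded~\cite{Pottier91}. Hence $Z$ can be partitioned into balanced sets of size at most $\ell$, for a computable $\ell$ independent of $\I$.

Put $c_0=n\ell$. More than $n\,p^\I$ parts contain a seed, so some part $V$ contains a seed and no bad occurrence. By balance, for each $\rho$ there is an injection $\tau_\rho$ from $\{v\in V:(v,\rho)\text{ closed}\}$ to the members of $V$ that instantiate the head of $\rho$, which preserves the \emph{types} of frontier tuples.

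\smallskip
\emph{Part 2: unravelling.} A \emph{blueprint} is a finite set $V$ with a fact $\gamma_v$ for each $v\in V$, at least one of them of the form of a seed, and a partial injection $\tau_\rho$ on $V$ for each rule. If $\tau_\rho(v)=v'$, then $\gamma_v$ must instantiate the body of $\rho$ and $\gamma_{v'}$ its head, and the two frontier tuples must satisfy the same equalities among their entries and $E$. We regard $(v,\rho)$ as an edge from $v$ to $v'$, and require the resulting multigraph to be connected when directions are ignored. A pair $(v,\rho)$ is open if $\rho$ applies to $\gamma_v$ and $\tau_\rho(v)$ is undefined. Part~1 gives a blueprint with at most $\ell$ vertices, after restriction to the component of a seed.

Given a blueprint, let $\tpl a_v$ list the distinct elements of $\gamma_v$ outside $E$. Let $G_v$ consist of $\gamma_v$, the trees of the open pairs at $v$, and the marked copies of their facts. We write $G_v[\tpl t]$ for a copy of $G_v$ in which $\tpl a_v$ is replaced by $\tpl t$, the elements of $E$ are kept, and all other elements are fresh. Take a new relation symbol $S_v$ of arity $1+|\tpl a_v|$ for each $v$. For a structure $\N$ over these symbols, with domain disjoint from $E$, let $\ex(\N)$ be the union of one copy $G_v[\tpl t]$ for each tuple $S_v(u,\tpl t)$ of $\N$. A homomorphism $\N\to\N'$ induces a homomorphism $\ex(\N)\to\ex(\N')$ that fixes $E$.

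Consider the universal covering tree of the blueprint. Give each node $u$ above $v$ its own copy $\tpl t_u$ of $\tpl a_v$. Along each edge, identify corresponding entries of the two frontier tuples that lie outside $E$. These identifications are partial bijections along the edges of a tree. Therefore each $\tpl t_u$ stays repetition-free, the nodes carrying a given element form a subtree, and adjacent nodes share only frontier entries. Let $\U$ be the structure with the tuples $S_v(u,\tpl t_u)$. Any two nodes above the same $v$ are related by a covering transformation, and this induces an automorphism of $\U$.

Call the blueprint \emph{good} if no CQ in $Y$ holds in $\ex(\U)$. We show that the blueprint from Part~1 is good. Since no CQ in $Y$ holds in $\B$, it suffices to prove the following claim.

\begin{quote}
Let $u$ be a node above $v$, and let $r$ be a Boolean CQ with at most $n$ atoms and constants in $E\cup\tpl t_u$. Suppose that $r$ holds in the union of the copies at the nodes of a finite subtree containing $u$. Then $r$, with $\tpl t_u$ replaced by $\tpl a_v$, holds in $\B$.
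\end{quote}

We use induction on the size of the subtree. Fix a satisfying valuation, and replace the variables that it sends to $E\cup\tpl t_u$ by their values. Assign each atom to a node whose copy contains its image. This splits the atoms into one group for $u$ and one group for each branch at $u$. Different groups share no variable, so we may treat them separately. The group for $u$ holds in $\B$ after the replacement, because $v$ is not bad and hence $G_v\subseteq\B$. Now consider the branch through a neighbour $u'$ above $v'$. The constants of its group lie in $E$ or in the frontier shared by $u$ and $u'$. By induction, the group holds in $\B$ at the corresponding frontier tuple of $\gamma_{v'}$. The frontier tuple of $\gamma_v$ has the same type, so the group holds there too. This proves the claim.

\smallskip
\emph{Part 3: folding.} We show that every good blueprint yields a solution. Let $\F$ be the set of structures $\N$ with at most $n$ tuples and no isolated elements such that some CQ in $Y$ holds in $\ex(\N)$. It is finite up to isomorphism. A structure $\N$ is $\F$-free if and only if no CQ in $Y$ holds in $\ex(\N)$, since a match needs at most $n$ copies. In particular, $\U$ is $\F$-free.

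Choose a node $u_v$ above each $v$, and write $\tpl t_v$ for its tuple. For an edge $(v,\rho)$ with $\tau_\rho(v)=v'$, let $u_{v,\rho}$ be the neighbour of $u_v$ along this edge, and let $\tpl t_{v,\rho}$ be its tuple. Let $\U_0$ be induced by all these nodes and tuples. The map $(u_{v'},\tpl t_{v'})\mapsto(u_{v,\rho},\tpl t_{v,\rho})$ extends to an automorphism of $\U$. By Theorem~\ref{thm:hl}, there is a finite $\F$-free $\N\supseteq\U_0$ with automorphisms $g_{v,\rho}$ such that $g_{v,\rho}(\tpl t_{v'})=\tpl t_{v,\rho}$. Let $\Gamma$ be the automorphism group of $\N$, and put
\[
\J\ =\ \biguplus_{g\in\Gamma}\ \biguplus_{v\in V}\ G_v[g(\tpl t_v)],
\]
with the marked facts omitted. Write $(g,v)$ for the occurrence of the copy of $\gamma_v$ in the summand for $g$ and $v$.

The tuple $g(\tpl t_v)$ is repetition-free and avoids $E$. Hence the same rules apply to $(g,v)$ as to $\gamma_v$, and $\J$ has a seed. If $\tau_\rho(v)=v'$, define
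\[
\sigma_\rho(g,v)=(g\circ g_{v,\rho},\,v').
\]
The image carries the tuple $g(\tpl t_{v,\rho})$, so the frontier tuple is preserved. The map is injective because $\tau_\rho$ is injective and $\Gamma$ is a group. For open pairs and for tree nodes, let $\sigma_\rho$ lead to the appropriate tree root or child. These are support maps, so $\J$ satisfies $\Sigma$.

Together with its marked facts, $\J$ maps homomorphically to $\ex(\N)$, where no CQ in $Y$ holds. So $p^\J=0$, and no match of $X$ uses a tree. Only $|\Gamma||V|$ occurrences lie outside the trees, and therefore $X$ has finitely many matches. Thus $\J$ is a solution.

\smallskip
\emph{Part 4: effectiveness.} A solution itself satisfies the hypothesis on $\I$. By Parts 1--3, a solution therefore exists if and only if some blueprint with at most $\ell$ vertices is good. There are finitely many such blueprints up to renaming.

To decide goodness, consider the following linear rules under set semantics. For each edge there are two rules, which generate an $S_{v'}$-tuple from an $S_v$-tuple and conversely, sharing the frontier entries. Further rules generate from an $S_v$-tuple the copy of $\gamma_v$ and the marked roots of the trees of its open pairs. Finally, we take a marked copy of $\Sigma$ and all rules $R^\circ(\tpl x)\to R(\tpl x)$. The elements of $E$ can be carried as extra arguments of the $S_v$. The structure $\U\cup\ex(\U)$ satisfies these rules, and is generated by chase steps from any one tuple of $\U$. So it is a universal model, and goodness reduces to classical entailment under linear rules.

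The solution from Part~3 is the completion of a presentation $Z'$ such that $Z'$ has a seed, $p^{Z'}=0$, and no match of $X$ in the completion uses a tree. These conditions are decidable. If the problem is solvable, we can thus find such a $Z'$ by enumeration and count the matches of $X$ in it.
\end{proof}

\noindent\textbf{Forcing } Given $(f,X)$ and $p\in P_f$, we define a removal problem as follows. Let $\tpl e$ list the set $E$ of constants of $p$, and let $\tpl b$ list the other elements of $f$. Take a new predicate $S$, and add to $\Sigma$ the rule obtained from $S(\tpl e,\tpl b)\to f$ by turning all elements into variables. Put $\alpha=S(\tpl e,\tpl y)$, and take as the set of CQs
\[
X'=\{p,\ \exists\tpl y.\,\alpha\}\cup\{\exists\tpl y.\,\alpha\wedge r[\tpl b\mapsto\tpl y]:r\in X\}.
\]
This problem is solvable if and only if $(f,X)$ does not force $p$. Indeed, a witness without matches of $p$ becomes a solution when we add one occurrence of $S(\tpl e,\tpl b)$. Conversely, rename a solution so that $S(\tpl e,\tpl b)$ is the fact of a seed, and drop $S$. The result is a witness without matches of $p$.

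The \emph{product} $\I\times\J$ gives the fact $R((a_1,b_1),\dots,(a_k,b_k))$ the multiplicity $\I(R(\tpl a))\cdot\J(R(\tpl b))$. We identify $(e,e)$ with $e$ for the constants under consideration. A match in the product is a pair of matches, so the value of a CQ at a tuple of pairs is the product of its values at the two component tuples. In particular, products preserve rules.

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Decidability follows from Lemma~\ref{lem:removal}. For each $p\in P_f$ that is not forced, the lemma also gives a witness in which $p$ fails, with a computable bound on the number of matches of $X$. There is at least one such $p$, namely $\bot$. The product of these finitely many witnesses is a generic witness, and the bounds multiply.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
We may assume $p^\I<\infty$. Put $m=\sum_i\I(h_i(f))$, and let $c_0$ be the constant of the removal problem above, which has no solution. Choose integers $m_i\le\I(h_i(f))$, and add $m_i$ occurrences of $S(\tpl e,h_i(\tpl b))$ to $\I$ for each $i$. The result satisfies the enlarged set of rules, and has $\sum_im_i$ seeds and finitely many matches of $X'$. By Lemma~\ref{lem:removal}, $\sum_im_i\le c_0\,p^\I$. As the $m_i$ were arbitrary,
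\[
m\le c_0\,p^\I.
\]
Here $c_0$ does not depend on $\I$ or on the $h_i$.

Apply this inequality to the $t$-fold product of $\I$, with the $s^t$ renamings $a\mapsto(h_{i_1}(a),\dots,h_{i_t}(a))$. They are injective, fix $E$, and take $f$ to distinct facts of total multiplicity $m^t$. The finiteness hypothesis is preserved because values multiply. We obtain $m^t\le c_0\,(p^\I)^t$ for every $t\ge1$, and hence $m\le p^\I$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
\emph{Lower bound.} Let $\I$ be a model of $\K$ with $q^\I<\infty$, and let it be finite in the version for finite models. We claim that throughout Step~1 every CQ in $X$ has finitely many matches in $\I$. This is true initially. While it is true, $\I$ is an $(f,X_f)$-witness for every fact $f$ of $\A$, so all CQs in $H$ hold in $\I$. If all pieces $p$ of $q\lambda$ are in $H$, then $\prod_pp^\I=(q\lambda)^\I\le q^\I$ is a finite product with no zero factor. So every factor is finite, and the claim is maintained.

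If Step 1 fails, a denial therefore holds in $\I$. Hence no such $\I$ exists, and the certain multiplicity is $\infty$. Otherwise, Theorem~\ref{thm:count} applied to a heaviest $p$-class gives $p^\I\ge w(p)$ for every $p$. For each $W$ we get
\[
q^\I\ \ge\sum_{\lambda\text{ with domain }W}\ \prod_{p\text{ piece of }q\lambda}p^\I\ \ge\sum_{\lambda\text{ with domain }W}\ \prod_{p\text{ piece of }q\lambda}w(p).
\]
Thus $q^\I\ge L$.

\emph{Upper bound.} Suppose that Step 1 does not fail. Then no $(f,X_f)$ forces $\bot$, so the witnesses $\G_f$ exist. The instance $\M$ contains $\A$. It satisfies $\Sigma$, because both sides of a linear rule are additive under $\uplus$. In the version for finite models, all $\G_f$ are finite, and so is $\M$.

Let $r$ be $q$ or a denial. Consider a match of $r$ in $\M$, and let $\lambda$ be its restriction to the variables sent to individuals of $\A$. The other variables are sent to fresh elements, each of which belongs to one copy of one $\G_f$. So each piece $p$ of $r\lambda$ is matched inside a single copy of some $\G_f$. Then $p\in P_f$, and $(f,X_f)$ forces $p$ because $\G_f$ is generic. Consequently,
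\begin{equation}\label{eq:upper}
r^\M\ \le\ \sum_\lambda\ \prod_{p\text{ piece of }r\lambda}\ \ \sum_{f:\ (f,X_f)\text{ forces }p}\A(f)\cdot p^{\G_f}.
\end{equation}
The term for $\lambda$ vanishes unless all pieces of $r\lambda$ are in $H$. For a denial this never happens, so $\M$ is a model of $\K$.

For $r=q$, all pieces of a non-vanishing term are in $X$, and hence in $X_f$ for each $f$ in their sums. Up to renaming there are finitely many pairs $(f,X_f)$. So Proposition~\ref{prop:generic} gives a computable $C\ge1$ that bounds all these values $p^{\G_f}$. For the same reason, the number of $p$-classes has a computable bound $\kappa\ge1$. Each inner sum is then at most $C\kappa\,w(p)$. If $q$ has $v$ variables, we obtain $q^\M\le2^v(C\kappa)^nL$. Finally, $v$ is at most $n$ times the maximal arity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Facts whose predicate occurs in neither $\T$ nor $q$ can be ignored. Forcing is invariant under renaming, so by Proposition~\ref{prop:generic} it is described by a finite computable table. The set $\bigcup_fP_f$ has size linear in the number of facts of $\A$, and there are polynomially many maps $\lambda$. Thus Steps 1 and 2 take polynomial time, and Lemma~\ref{lem:sandwich} applied to $q(\tpl a)$ gives the claim.
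\end{proof}

For \core{} we need witnesses of bounded \emph{degree}, where the degree of an element is the number of occurrences that mention it.

\begin{lemma}\label{lem:degree}
If $\T$ is in \core, then the generic witness in Proposition~\ref{prop:generic} can be chosen so that, in addition, all degrees have a computable bound.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:core} to $\G$ and $X$, and add an occurrence of $f$ to the resulting set $Z$. The size of $Z$ has a computable bound. The completion $Z^+$ maps homomorphically to $\G$, fixing the elements of $Z$, and no match of $X$ in $Z^+$ uses a tree.

Let $\G'$ be the canonical bag model of $\Sigma$ and $Z$ from~\cite{Nikolaou17}, which is built as follows. For an element $u$ of $Z$ and a concept $C$, let $m(u,C)$ be the maximum of $C_0^Z(u)$ over the concepts $C_0$ with $\Sigma\models C_0\isa C$. Raise the multiplicity of each $A(u)$ to $m(u,A)$. For each role $R$, add $m(u,\exists R)-(\exists R)^Z(u)$ edges $R(u,u')$ to fresh elements $u'$. Treat the fresh elements in the same way, and continue. The result satisfies $\Sigma$. A fresh element has each atomic concept at most once and at most one edge for each role, so all degrees are bounded in terms of $|Z|$ and the signature.

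Suppose that an occurrence is added at an element $u$ of $Z$ for the concept $C$. Since $Z^+$ satisfies $\Sigma$, we have $C^{Z^+}(u)\ge m(u,C)>C^Z(u)$. So some tree occurrence of $Z^+$ contributes to $C$ at $u$, and we map the added occurrence to it. Everything built below a new edge is a classical consequence of that edge. It therefore maps into the free subtree below the image of the edge. We obtain a homomorphism $\G'\to Z^+$ that fixes $Z$ and sends all other occurrences into trees. Hence matches of $X$ in $\G'$ use only $Z$, and $r^{\G'}\le r^\G$ for $r\in X$. Thus $\G'$ is a witness, and it is generic because it maps to $\G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rewrite}]
We may treat the individuals of $q$ as further answer variables, and fix their values by equalities at the end.

\emph{Finite models.} Here $X_f=P_f$ for every $f$, independently of $\A$. Fix a set $W$ of existential variables of $q$. The division of the atoms into pieces depends only on $W$, so each piece is an instantiation of a CQ $p(\tpl y)$ with $\tpl y\subseteq\tpl x\cup W$.

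Let $\alpha(\tpl z)$ be an atom over new variables, possibly with repetitions, and let $\theta$ map $\tpl y$ to $\tpl z$. Call $(\alpha,\theta)$ \emph{suitable} for $p$ if $(\alpha,X_\alpha)$ forces $p(\theta(\tpl y))$ when the variables $\tpl z$ are read as distinct elements. Put
\[
\alpha^{\ne}=\alpha\setminus\bigvee_{z\ne z'\text{ in }\tpl z}\big(\alpha\wedge(z=z')\big),
\qquad
\bar p(\tpl y)=\bigvee_{(\alpha,\theta)\text{ suitable}}\exists\tpl z.\ \alpha^{\ne}\wedge\bigwedge_{y\in\tpl y}(\theta(y)=y).
\]
An empty union denotes the empty bag, which is expressible by difference. At a tuple $\tpl b$, each disjunct evaluates to $0$ or to the total multiplicity of one $p(\tpl b)$-class, and every such class arises. So $\bar p^{\,\A}(\tpl b)=w(p(\tpl b))$, and the \balg-query
\[
\bar q(\tpl x)=\bigvee_W\ \exists W.\ \bigwedge_{p}\bar p
\]
computes $L$. A piece is in $H$ exactly when its weight is positive. This is a first-order condition on the facts of $\A$, and so is the failure of Step~1. The claim follows from Lemma~\ref{lem:sandwich}.

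\emph{Unrestricted models and \core.} Satisfiability under set semantics is first-order definable. On satisfiable ontologies, the classical certain answers to $q$ are given by a union of CQs $B(\tpl x)$~\cite{Calvanese07}. By the compatibility of set and bag semantics~\cite{Nikolaou17}, $q^\K(\tpl a)$ is $\infty$ if $\K$ is classically unsatisfiable. Otherwise, it is $0$ exactly when $B(\tpl a)$ fails.

Suppose that $\K$ is satisfiable and $B(\tpl a)$ holds. Let $X_0$ be the set of connected components of $q$ without answer variables. All components of $q(\tpl a)$ hold in every model. So the CQs in $X_0$ have finitely many matches whenever $q(\tpl a)$ does. Carry out the construction with $X=X_0$, without adding anything to $X$, and with the witnesses of Lemma~\ref{lem:degree}. The lower bound in Lemma~\ref{lem:sandwich}, its conclusion on failure, and inequality~\eqref{eq:upper} are unaffected. It remains to bound the values $p^{\G_f}$ in~\eqref{eq:upper}. A piece without constants belongs to $X_0$. A piece with a constant is connected, so the number of its matches is bounded in terms of $n$ and the degree bound. The upper bound thus holds too.

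Since $X_f=X_0$ does not depend on $\A$, we obtain as before a first-order test for failure and a query $Q$ that computes $L$. The value $q^\K(\tpl a)$ is finite exactly when $\K$ is satisfiable and either $B(\tpl a)$ is false or there is no failure. Finally, the query $\bar q=Q\setminus(Q\setminus(Q\wedge B))$ equals $Q$ where $B$ holds, and $0$ elsewhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phard}]
Membership follows from Theorem~\ref{thm:main}. For hardness, let
\begin{align*}
\T&=\{R\isa S,\ \ \exists S\isa\exists R,\ \ \exists R^-\isa B,\ \ \mathsf{Disj}(B,G)\},\\
q&=\exists x,y_1,y_2,z.\ E_1(x,y_1)\wedge B(y_1)\wedge E_2(x,y_2)\wedge B(y_2)\wedge S(x,z).
\end{align*}
We reduce from the P-complete problem of whether a goal $v_0$ is derivable from a set of propositional axioms by clauses $u_1\wedge u_2\to v$. The ABox has $B(u)$ for each axiom $u$, and $G(v_0)$. For each clause $g$ it has $E_1(g,u_1)$, $E_2(g,u_2)$ and $S(g,v)$. All multiplicities are $1$.

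Let $\I$ be a model with $q^\I<\infty$, and suppose that $B$ holds at both premises of a clause $g$ with conclusion $v$. Then $(\exists S)^\I(g)$ is finite. The first two inclusions now imply $R^\I(g,z)=S^\I(g,z)$ for all $z$, so $R(g,v)$ and $B(v)$ hold. By induction, $B$ holds at every derivable proposition. If $v_0$ is derivable, this contradicts disjointness, and so $q^\K=\infty$.

Suppose that $v_0$ is not derivable. Give $B(u)$ a finite multiplicity larger than the number of clauses, for each derivable $u$. Add $R(g,v)$ once for each clause whose premises are both derivable. For a fresh element $w$, give multiplicity $\infty$ to $B(w)$, and to $R(g,w)$ and $S(g,w)$ for all other clauses $g$. This is a model. The latter clauses take part in no match, so $q$ has finitely many matches.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fpt}]
We may assume that $q$ is Boolean. In this proof, elements other than the individuals of $\A$ and $q$ are called \emph{nulls}. For a presentation $Z$, let $Z^+_\A$ be $Z^+$ together with $\A(f)-Z(f)$ copies of $\tr(f)$ for each fact $f$ with $\A(f)>Z(f)$. This instance satisfies $\Sigma$ and contains $\A$. A \emph{violation} is a match of a denial in $Z^+_\A$, or a match of $q$ that uses a tree. By $(*)$, a violation can be found in time polynomial in $|\A|+|Z|$, if there is one: keep one copy of each tree and cut it at depth $D$.

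Take $d$ from Lemma~\ref{lem:core}. For each presentation $Z$ over nulls with at most $dk$ occurrences, up to isomorphism, run the following search.
\begin{itemize}
\item[--] If there is no violation, end this branch, and accept if $q^Z\le k$.
\item[--] Otherwise, pick one violation. Branch over all ways of renaming one null of $Z$ to an individual that does not occur in $Z$, but occurs in a fact $f$ of $\A$ whose added tree $\tr(f)$ the violation uses.
\end{itemize}
There are $2^{O(k\log k)}$ initial presentations, and each search has depth $O(k)$ and branching $O(k)$. This gives the time bound. If a branch accepts, then $Z^+_\A$ is a model of $\K$ with at most $k$ matches.

Conversely, let $\I$ be a model with $q^\I\le k$, and let $Z^*$ be the presentation given by Lemma~\ref{lem:core} for $X=\{q\}$. We follow a branch along which there is an isomorphism $h:Z\to Z^*$ that fixes the individuals occurring in $Z$. Some initial presentation has this property. Extended by the identity on the other individuals, $h$ takes matches injectively to matches, so $q^Z\le k$. Thus the branch accepts if there is no violation.

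Suppose that a violation is picked. We claim that $Z^*(f)\ge\A(f)$ for some $f$ whose added tree it uses. If not, each such $f$ has an occurrence in $\I$ outside $Z^*$, at which we can anchor $\tr(f)$. The trees of the completion correspond under $h$ to trees anchored outside $Z^*$ as well. So $h$ carries the violation into an extension of $\I$ by trees anchored outside $Z^*$, and takes tree occurrences to tree occurrences. For a match of $q$ this contradicts Lemma~\ref{lem:core}. For a denial, retraction gives a match in $\I$, which is also impossible.

For this $f$ we have $Z^*(f)\ge\A(f)>Z(f)$. If all individuals of $f$ occurred in $Z$, then $h$ would fix $f$, and $Z^*(f)$ would equal $Z(f)$. So some individual $b$ of $f$ occurs in $Z^*$ but not in $Z$. Its preimage in $Z$ is a null. Renaming this null to $b$ is one of the branches, and preserves the invariant. The number of nulls decreases at each step, so the branch eventually accepts.
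\end{proof}

\end{document}
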